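# THE SHARP ORDER OF NONLINEAR SEPARATION FOR GENERIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Cambini, Marchi and Martein showed that, under a second order condition, an efficient point locally maximizes an exponential scalarization. We determine how far this extends to generic $C^\infty$ problems with $n$ variables and $s$ objectives, at properly efficient points interior to the feasible set.

Their condition holds generically at all such points if and only if $s\le2$ or $2s\ge3n-1$. If $2n/3+3\le s\le 3n/2-2$, there is an open set of problems each having such a point at which no local separation function has a nonzero derivative at the origin. In all other dimensions local separation functions with nonzero derivative exist generically, and we find the best Hölder exponent of their gradient. Global exponential scalarization at all such points is generic if and only if $s=1$ or $s\ge2n+1$.

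## 1. Introduction

Weighted sums may miss efficient points of a nonconcave problem. Cambini, Marchi and Martein [4] replace them with the functions $\sum\lambda_iu_ie^{-\mu u_i}$. They obtain local separation when the Hessian associated with one Lagrange multiplier is negative definite on the kernel of the Jacobian, and then pass from local to global separation. They also observe that many objectives help, since the condition is void when the Jacobian is injective.

A degenerate counterexample says little about the limits of this method, because a perturbation may remove it. We therefore ask what can be achieved at all interior properly efficient points of a generic problem, by any differentiable separation function with nonzero gradient. We answer this question for every $n$ and $s$. For large $n$ the answer is not monotone in $s$. As objectives are added, the attainable smoothness decreases, then differentiable separation is lost, and finally exponential separation returns.

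Li [9] and Goh and Yang [7] convexify sufficiently regular frontiers by taking powers of the objectives, and Neussel and Stein [12] approximate properly efficient points by weighted norms. The closest work on generic problems is that of Wan. He treated two objectives [13], and proved that local efficiency is generically decided by the Taylor polynomial of degree $\min(n,s)+1$ ([14], see also [10]). That criterion does not provide a separating multiplier.

The case $s\le2$ is thus classical, and so are the ingredients of our examples: singularities of maximum functions [3], Morin's normal forms [11], and the possible failure of second order conditions with a single multiplier [1]. To our knowledge, the determination of the sharp order for all $(n,s)$ is new. Its main step concerns points with a two-dimensional space of multipliers.

## 2. Statement of the problem

Fix a compact set $X\subset\mathbb R^n$ with nonempty interior and consider

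$$P:\ \max\ \varphi(x),\quad x\in X,\qquad \varphi\in C^\infty(\mathbb R^n,\mathbb R^s).$$

The space of problems carries the topology of uniform convergence of each derivative on compact sets. A property is *generic* if it holds on an open dense set.

The point $x^0$ is always interior to $X$. We set $f=\varphi-\varphi(x^0)$ and $E(x^0)=\{x\in X:f(x)=0\}$. Inequalities between vectors are componentwise. The positive constants $C,\gamma$ may change from line to line.

The point $x^0$ is *properly efficient* if, for some $\delta>0$,

(2.1) $\qquad\min_i f_i(x)\le-\delta|f(x)|$

on $X$. This is equivalent to Geoffrion's definition. The point is *locally properly efficient* if (2.1) holds near $x^0$.

A *local separation function* is a function $w$ with $w(0)=0$, $w\ge0$ on $\mathbb R^s_+$, and $w(f(x))\le0$ for $x$ near $x^0$. It is *global* if the last inequality holds on $X$. It is *regular* if it is differentiable at $0$ with $\nabla w(0)\ne0$; in that case $\nabla w(0)\ge0$.

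For $1<p\le2$ and $\mu\ge0$ put

(2.2) $\qquad w^p_{\lambda\mu}(u)=\sum_{i=1}^s\lambda_iu_i\exp\big(-\mu\,\mathrm{sgn}(u_i)|u_i|^{p-1}\big).$

These functions are locally of class $C^{1,p-1}$, and $p=2$ gives the class of [4]. We say that $x^0$ has *separation of order $p$* if, for some $\lambda>0$ and some $C$,

(2.3) $\qquad\lambda\cdot f(x)\le C|f(x)|^p\quad$ near $x^0$.

For a positive multiplier, the hypothesis of [4, Theorem 3.2] reads

(2.4) $\qquad D(\lambda\cdot f)(x^0)=0$, and $D^2(\lambda\cdot f)(x^0)$ is negative definite on $\ker Df(x^0)$.

The next theorem links (2.2) and (2.3). Its second part adapts the passage from local to global separation in [4].

**Theorem 2.1:** Let $\lambda>0$ and $1<p\le2$.

i) (2.3) holds for some $C$ if and only if $w^p_{\lambda\mu}$ is a local separation function for some $\mu$.

ii) If (2.3) holds, $x^0$ is efficient and $E(x^0)=\{x^0\}$, then $w^p_{\lambda\mu}$ is a global separation function for all large $\mu$.

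**Proof:** Let $g(t)=t\exp(-\mu\,\mathrm{sgn}(t)|t|^{p-1})$. The expansion $g(t)=t-\mu|t|^p+o(|t|^p)$ gives i).

Since $g$ is nonincreasing in $\mu$, separation holds on a fixed open neighbourhood of $x^0$ for all large $\mu$. On the rest of $X$, compactness gives $\min_if_i\le-\varepsilon<0$. Now $g(t)\le-\varepsilon$ for $t\le-\varepsilon$, while $\sup g\to0$ as $\mu\to\infty$. This gives ii). ♦

**Remark 2.1:** Inequality (2.3) prevents $f/|f|$ from accumulating in $\mathbb R^s_+$ as $x\to x^0$. Local proper efficiency is therefore necessary for it.

The positivity of $\lambda$ is needed in ii), and also in [4, Theorem 4.2]. For example, take $f(x)=(x^2(x-1),-x)$, $X=[-1,2]$ and $x^0=0$. The only multiplier, up to scale, is $(1,0)$. It gives local separation, but no $\mu$ gives global separation.

To describe the answer, set

$$\mathcal W=\{(n,s):\ 3s\ge2n+9,\ \ 2s\le3n-4\}.$$

Put $p(n,s)=1$ on $\mathcal W$. Outside $\mathcal W$ put $p(n,s)=L/(L-1)$, where

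$$L=L(n,s)=\begin{cases}2\lceil s/2\rceil&\text{if } s\le n,\\ 4&\text{if } s>n,\ 2s\le3n-2,\\ 2&\text{if } s>n,\ 2s\ge3n-1.\end{cases}$$

We shall prove that $p(n,s)$ is the best generic order, the value $1$ meaning that regular separation fails. For twelve variables it is as follows.

| $s$ | 1–2 | 3–4 | 5–6 | 7–8 | 9–10 | 11–16 | 17 | $\ge18$ |
|---|---|---|---|---|---|---|---|---|
| $p(12,s)$ | 2 | 4/3 | 6/5 | 8/7 | 10/9 | 1 | 4/3 | 2 |

## 3. Local separation

Translate $x^0$ to $0$ and let

$$r=\operatorname{rank}Df(0),\qquad m=n-r,\qquad c=s-r.$$

Reorder variables and objectives so that $x=(\xi,z)\in\mathbb R^r\times\mathbb R^m$, $f=(f',f'')\in\mathbb R^r\times\mathbb R^c$, and $\partial_\xi f'(0)$ is invertible. In the local coordinates $(y,z)=(f'(x),z)$ we have

(3.1) $\qquad f=(y,\ Ay+F(y,z)),\qquad F(0)=0,\quad DF(0)=0,$

for a matrix $A$. We call $h(z)=F(0,z)$ the *reduced map*. Near the origin,

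(3.2) $\qquad F(y,z)=h(z)+O(|y|^2+|y||z|),\qquad |f|\asymp|y|+|h(z)|.$

Put $\pi(u',u'')=u''-Au'$. The multipliers are the vectors $\lambda=\pi^T\ell=(-A^T\ell,\ell)$ with $\ell\in\mathbb R^c$, and they satisfy $\lambda\cdot f=\ell\cdot F$. We call $\ell$ *admissible* if $\pi^T\ell>0$.

Let $\mathcal T$ be the closed cone of all limits of sequences $\tau_kh(z_k)$ with $\tau_k\to+\infty$ and $z_k\to0$. The first lemma transfers the problem to $h$.

**Lemma 3.1:** Let $x^0$ be locally properly efficient. Then $c\ge1$, and the following hold.

i) For every convex cone $\mathcal T_0\subset\mathcal T$, some admissible $\ell$ is nonpositive on $\mathcal T_0$.

ii) Near $0$, we have $h_c\le0$ wherever $h_1=\dots=h_{c-1}=0$.

iii) If $\ell$ is admissible, $L\ge2$, and

(3.3) $\qquad\ell\cdot h(z)\le-\gamma|z|^L+C|z||h(z)|\quad$ near $0$,

then $x^0$ has separation of order $L/(L-1)$. If $L=2$, then (2.4) also holds.

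**Proof:** Suppose $v=(v',v'')\in\mathbb R^s_+$ and $\pi v=\lim\tau_kh(z_k)\in\mathcal T$. By (3.2), $\tau_kf(v'/\tau_k,z_k)\to v$, so (2.1) forces $v=0$.

Thus the image under $\pi$ of the standard simplex is a compact convex set disjoint from $\mathcal T$. In particular $c\ge1$. Separating this set strictly from the closure of $\mathcal T_0$ gives i). The set contains the last coordinate vector of $\mathbb R^c$, which gives ii).

With $\lambda=\pi^T\ell$, formulas (3.2), (3.3) and Young's inequality yield

$$\lambda\cdot f\le-\gamma|z|^L+C|z||f|+C|f|^2\le C|f|^{L/(L-1)}.$$

If $L=2$, the Hessian of $\ell\cdot h$ is negative definite, since $|z||h(z)|=O(|z|^3)$. This is (2.4). ♦

Note that (3.3) remains true when $L$ is increased.

### 3.1 Separation for generic problems

We use standard facts on semialgebraic sets [2]. Let $J^k$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^c$ whose terms have degrees between $2$ and $k$, and put

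$$d=n-cm.$$

**Lemma 3.2:** Let $B\subset J^k$ be semialgebraic of codimension greater than $d$. For a generic problem, no point of $X$ of rank $r$ has a reduced map whose Taylor polynomial of degree $k$ lies in $B$. In particular, rank $r$ occurs only if $d\ge0$.

**Proof:** Fix one of the finitely many orderings. The $k$-jets of rank $r$ with $\partial_\xi f'$ invertible form a manifold of codimension $cm$. On it, the jet of $h$ is a rational function of the jet of $f$. Adding $q(z)\in J^k$ to $f''$ adds $q$ to $h$.

The forbidden jets therefore form a semialgebraic set of codimension $cm+\operatorname{codim}B>n$. Its closure is a finite union of manifolds of codimension greater than $n$. By Thom's transversality theorem [8], the maps whose jets avoid this closure are dense. Avoiding it over the compact set $X$ is an open condition. ♦

We call a possibility *excluded* when Lemma 3.2 applies to it. This will happen finitely many times for each $(n,s)$.

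Let $S\subset\mathbb R^m$ be closed and semialgebraic. Call a real polynomial $q$ *$k$-flat on $S$* if

$$\limsup_{z\to0,\ z\in S\setminus\{0\}}q(z)/|z|^k=0.$$

The upper limit is $-\infty$ when $S\setminus\{0\}$ does not accumulate at $0$. Flatness imposes many conditions, however singular $S$ may be.

**Lemma 3.3:** Let $2\le j\le k+1$. Among the polynomials of degree at most $k$ with prescribed terms of degree less than $j$, those which are $k$-flat on $S$ form a semialgebraic set of codimension at least $k-j+1$.

**Proof:** The set is semialgebraic by the Tarski–Seidenberg theorem. A polynomial which is $k$-flat on $S$ is $k$-flat on the intersection of $S$ with one of the $2m$ cones $\pm z_i=|z|_\infty$. Consider, say, the cone $z_1=|z|_\infty$. The function

$$\psi(t)=\max\{q(z):z\in S,\ z_1=|z|_\infty=t\}$$

is then semialgebraic and defined for all small $t>0$. Hence $\psi(t)/t^k$ has a limit, and this limit is $0$.

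Adding $\sum_{i=j}^k\alpha_iz_1^i$ to $q$ adds $\sum_{i=j}^k\alpha_it^i$ to $\psi$. So each translate of this space of dimension $k-j+1$ contains at most one such polynomial. ♦

We first treat the points where $m$ or $c$ is at most one.

**Lemma 3.4:** For a generic problem, at every locally properly efficient point, (3.3) holds for some admissible $\ell$:

i) with $L=2$, if $m=0$;

ii) with $L=2\lceil j/2\rceil$ for some integer $2\le j\le1+n/c$, if $m=1$;

iii) with $L=2\lceil s/2\rceil$, if $c=1$.

**Proof:** i) Use Lemma 3.1 with $\mathcal T_0=\{0\}$.

ii) The vanishing of all terms of $h$ up to degree $1+\lfloor n/c\rfloor$ has codimension $c\lfloor n/c\rfloor>n-c=d$. Hence $h(t)=Tt^j+O(|t|^{j+1})$ with $T\ne0$ and $j\le1+n/c$.

If $j$ is even, Lemma 3.1 gives an admissible $\ell$ with $\ell\cdot T\le0$. Admissibility is an open condition, so we can arrange $\ell\cdot T<0$. Then (3.3) holds with $L=j$.

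If $j$ is odd, then $\mathbb RT\subset\mathcal T$, and we get $\ell\cdot T=0$. Thus $\ell\cdot h=O(|t|^{j+1})$, while $|t||h|\asymp|t|^{j+1}$. Then (3.3) holds with $L=j+1$.

iii) Here $d=s-1$, the number $\ell=1$ is admissible, and $h\le0$ near $0$. Suppose that no bound $h\le-\gamma|z|^L$ holds near $0$. Then the Taylor polynomial of degree $L$ is $L$-flat on $\mathbb R^m$. This has codimension at least $L-1$, so it is excluded when $s$ is odd.

Let $s=L$ be even. The Hessian of $h$ is negative semidefinite and singular. A kernel of dimension at least two is a condition of codimension $3$ on the quadratic part. Lemma 3.3 with $j=3$ raises the codimension to at least $L+1>d$, so this case is excluded.

If the kernel is a line, the Morse lemma with parameters gives coordinates in which $h=-|\zeta|^2+\psi(t)$. We have $\psi\le0$ and $\psi=O(|t|^{L+1})$. Since $L+1$ is odd, $\psi=O(t^{L+2})$. The Taylor polynomial of $h$ of degree $L+1$ is therefore $(L+1)$-flat. This has codimension at least $L>d$ and is excluded too. ♦

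When $c=2$ a multiplier has to be selected, and the set $h_1=0$ is singular. We use two classical facts.

- Dines [5]: the image of $\mathbb R^m$ under a pair of quadratic forms is a convex cone.
- Glaeser [6]: a nonpositive smooth function $u$ on an open set satisfies $|\nabla u|\le C\sqrt{-u}$ locally. Hence $\sqrt{-u}$ is locally Lipschitz.

**Lemma 3.5:** For a generic problem, at every locally properly efficient point with $c=2$, $m\ge2$ and $d\le m+2$, inequality (3.3) holds with $L=s$ for some admissible $\ell$.

**Proof:** We have $L=s=d+m+2\ge4$. Let $Q$ and $R$ be the quadratic and cubic parts of $h$. The same letters denote their polar forms.

Once an admissible $\ell$ has been chosen, we normalize $\ell_2=1$ and put $a=\ell\cdot h$, $b=h_1$. Their quadratic parts are denoted $Q_a,Q_b$. Lemma 3.1 ii) says that, near $0$,

(3.4) $\qquad a\le0$ on $\{b=0\}$.

*Case 1: $Q(v,\cdot)\ne0$ for every $v\ne0$.*

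The convex cone $Q(\mathbb R^m)$ lies in $\mathcal T$, so we can choose $\ell$ with $Q_a\le0$. If $\omega$ is a unit vector with $Q(\omega)=0$, then $\nabla Q_a(\omega)=0$, and consequently

(3.5) $\qquad\nabla Q_b(\omega)\ne0.$

We first strengthen (3.4) to

(3.6) $\qquad a\le-\gamma|z|^L$ on $\{b=0\}$, near $0$.

Let $(q_1,q_2)$ be the Taylor polynomial of $h$ of degree $L$. Apply Lemma 3.3 for each fixed $q_1$. The semialgebraic condition that $q_2$ be $L$-flat on $\{q_1=0\}$ has codimension at least $L-1>d$, so it is excluded. By (3.4), it now suffices to show that $h_2/|z|^L$ on $\{h_1=0\}$ and $q_2/|z|^L$ on $\{q_1=0\}$ have the same upper limit at $0$.

Take a sequence $z\to0$ in either set, with $z/|z|\to\omega$. Then $Q_b(\omega)=0$. If $Q_a(\omega)<0$, the quotient tends to $-\infty$. Otherwise (3.5) applies, and the derivatives of $h_1$ and $q_1$ in a fixed direction are comparable to $|z|$ on a conic neighbourhood of $\omega$. Since $h_1-q_1=O(|z|^{L+1})$, the sequence lies within $O(|z|^L)$ of the other zero set. Over this distance $h_2$ and $q_2$ vary by $O(|z|^{L+1})$, and their difference has the same bound. This proves (3.6).

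Next write $z=\rho\omega$, with $|\omega|=1$ and $\rho$ of either sign, and set

$$a=\rho^2\alpha,\qquad b=\rho^2\beta.$$

The functions $\alpha,\beta$ are smooth in $(\rho,\omega)$. By compactness of the sphere, it suffices to prove

(3.7) $\qquad\alpha\le-\gamma|\rho|^{L-2}+C|\rho\beta|$

near each point $(0,\omega_0)$. This is clear if $Q_a(\omega_0)<0$. If $Q_b(\omega_0)\ne0$, it follows from $\alpha\le C|\rho|$.

Suppose then that $Q(\omega_0)=0$. The nonzero vector $\nabla Q_b(\omega_0)$ is tangent to the sphere, so $\rho$ and $\beta$ are part of a local coordinate system. We suppress the remaining coordinates, in which all estimates are uniform.

The function $\alpha(\rho,\beta)$ is nonpositive on both hyperplanes $\rho=0$ and $\beta=0$. Glaeser's inequality on the first, and then on the second, gives

$$\alpha(0,\beta)-\alpha(0,0)\le C|\beta|\sqrt{-\alpha(0,0)}+C\beta^2\le C|\beta|\Big(\sqrt{-\alpha(\rho,0)}+|\rho|+|\beta|\Big).$$

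Moreover,

$$\alpha(\rho,\beta)=\alpha(\rho,0)+\alpha(0,\beta)-\alpha(0,0)+O(|\rho\beta|).$$

Young's inequality now gives the first estimate below. The second follows by exchanging $\rho$ and $\beta$.

$$\alpha(\rho,\beta)\le\tfrac12\alpha(\rho,0)+C|\rho\beta|+C\beta^2,\qquad \alpha(\rho,\beta)\le\tfrac12\alpha(0,\beta)+C|\rho\beta|+C\rho^2.$$

If $|\beta|\le|\rho|$, the first estimate and (3.6) give (3.7). If $|\rho|\le|\beta|$, the second gives $\alpha\le C|\rho\beta|$. Then (3.7) follows from $|\rho|^{L-2}\le\rho^2\le|\rho\beta|$.

*Case 2: $Q(v,\cdot)=0$ for some unit vector $v$.*

Put $T=R(v)$. For fixed $v$, the equations $Q(v,\cdot)=0$, $T=0$ are $2m+2$ independent linear conditions. Since $v$ depends on $m-1$ parameters, they have codimension at least $m+3>d$. Hence $T\ne0$.

The expansion

$$h(\varepsilon^3z+\varepsilon^2tv)=\varepsilon^6\big(Q(z)+t^3T\big)+O(\varepsilon^7)$$

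shows that $\mathcal T$ contains the convex cone $Q(\mathbb R^m)+\mathbb RT$. We can thus choose $\ell$ with $Q_a\le0$ and $\ell\cdot T=0$. As $\ell_2=1$, it follows that $T_1\ne0$.

We claim that $\ker Q_a=\mathbb Rv$. Suppose that this kernel contains a unit vector $v'\perp v$, and put

$$\kappa=Q_b(v'),\qquad\theta=3\,\ell\cdot R(v,v,v').$$

The triple $(v,v',\ell_1)$ depends on $2m-2$ parameters. Fix it, and use an orthonormal basis beginning with $v,v'$. The conditions

$$Q(v,\cdot)=0,\qquad Q_a(v',\cdot)=0,\qquad\ell\cdot T=0$$

state that $2m+(m-1)+1=3m$ distinct coefficients of $(a,b)$ vanish. Each of $\kappa=0$ and $\theta=0$ adds one more, giving codimension at least $m+3>d$. Hence $\kappa\theta\ne0$.

For $z=tv+\sigma|t|^{3/2}v'$ with $\sigma$ bounded,

$$b=T_1t^3+\kappa\sigma^2|t|^3+O(|t|^{7/2}),\qquad a=\theta\sigma|t|^{7/2}+O(t^4).$$

Take $t$ small with $T_1\kappa t<0$. By the intermediate value theorem, $b$ vanishes at a value of $\sigma$ near each of $\pm|T_1/\kappa|^{1/2}$. At one of these two zeros $a>0$, contrary to (3.4). The claim follows.

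Now write $z=tv+\zeta$ with $\zeta\perp v$. Then

$$h=Q(\zeta)+t^3T+O(t^2|\zeta|+|z||\zeta|^2+t^4).$$

Therefore $a\le-\gamma|\zeta|^2+Ct^4$ and $|t|^3\le C(|h|+|\zeta|^2)$. Together these give

$$a\le-\gamma(|\zeta|^2+t^4)+C|t||h|$$

near $0$. So (3.3) holds with exponent $4\le L$. ♦

The lemmas cover all points which occur generically outside $\mathcal W$.

**Theorem 3.1:** Let $(n,s)\notin\mathcal W$. For a generic problem, every interior locally properly efficient point has separation of order $p(n,s)$. If $p(n,s)=2$, every such point satisfies (2.4) with some $\lambda>0$.

**Proof:** We first show that $(n,s)\in\mathcal W$ if and only if there are integers $c,m$ with

(3.8) $\qquad c\ge3,\quad m\ge2,\quad m-c=n-s,\quad cm\le n.$

Indeed, (3.8) gives

$$3s-2n-9\ge(c-3)(m+3)\ge0,\qquad 3n-4-2s\ge(m-2)(c+2)\ge0.$$

Conversely, take $(c,m)=(3,n-s+3)$ if $s\le n+1$, and $(c,m)=(s-n+2,2)$ otherwise.

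By Lemma 3.2, every point of a generic problem therefore has $c\le2$ or $m\le1$.

Let $s\le n$, so that $m\ge c$. If $c=1$, use Lemma 3.4 iii). If $c=2$, the pair $(3,m+1)$ must violate (3.8). Thus $n\le3m+2$, that is $d\le m+2$, and Lemma 3.5 applies.

Let $s>n$, so that $c>m$ and hence $m\le1$. If $m=0$, use Lemma 3.4 i). If $m=1$, the pair $(c+1,2)$ must violate (3.8). Thus $n\le2c+1<3c$, and Lemma 3.4 ii) applies with $j\le3$. If moreover $2s\ge3n-1$, then $n<2c$ and $j=2$.

In all cases (3.3) holds with $L=L(n,s)$, and Lemma 3.1 iii) concludes. ♦

### 3.2 Stable counterexamples

Each example starts from a polynomial model on $\mathbb R^r\times\mathbb R^m$,

(3.9) $\qquad\varphi^0(y,z)=(y,\ A_0y+G(y,z)),$

where $A_0$ has negative entries, $G(0)=0$ and $DG(0)=0$.

Let $U$ be a small cube centred at $0$. A *perturbation* is a map close to $\varphi^0$ on $2U$, together with sufficiently many derivatives. Taking its first $r$ components as new variables, we write it as $(y,\Phi(y,z))$, with $\Phi$ close to $A_0y+G$ on $\frac32U$.

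We shall verify the following property, with $\delta>0$ independent of the small cube $U$.

**(S)** Every sufficiently small perturbation has a point $x^0$ with $\partial_z\Phi=0$, which tends to $0$ with the perturbation. The reduced map at $x^0$ satisfies $\min_ih_i(z)<-\delta|h(z)|$ for $z\ne0$, throughout the corresponding slice of $\frac32U$.

This local property produces globally efficient points.

**Lemma 3.6:** Assume (S). There is a nonempty open set of problems on $X$, each a perturbation of a translate of $\varphi^0$, for which $x^0$ is interior and properly efficient, with $E(x^0)=\{x^0\}$.

**Proof:** Consider the closed cone

$$\{(y,A_0y+u):\ \min_iu_i\le-\delta|u|\}.$$

If one of its elements is nonnegative, then $u\ge-A_0y\ge0$. This forces $u=0$ and then $y=0$. By compactness, all its elements $v$ satisfy $\min_iv_i\le-\delta'|v|$ for some $\delta'>0$.

In coordinates centred at $x^0$, the vector $f$ differs from the element $(y,A_0y+h(z))$ of this cone by at most $|y|\sup\|\partial_y\Phi-A_0\|$. Choose first $U$ and then the perturbation small enough. Then (2.1) holds on $U$, and $f$ vanishes there only at $x^0$. Shrinking $U$, we may also assume $\min_i\varphi^0_i<0$ on $3U\setminus\{0\}$.

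Translate so that $3U\subset\operatorname{int}X$. Take a smooth function $0\le\chi\le1$, equal to $1$ on $2U$ and supported in $3U$, and set

$$\varphi=\chi\varphi^0-(1-\chi)(1,\dots,1).$$

On $X\setminus\operatorname{int}U$ we have $\min_i\varphi_i\le-\varepsilon<0$. For all nearby problems, $\min_if_i\le-\varepsilon/2$ on this set. Since $f$ is bounded there, (2.1) holds on $X$. ♦

In the examples we use the fact that a zero with surjective derivative persists under $C^1$-small perturbations. Once $x^0$ has been found, coordinates are centred at it as in (3.1).

**Example 3.1:** Let $3\le s\le n$. Take $c=1$, $r=s-1$, $z=(t,\zeta)$ and $L=2\lceil s/2\rceil$. Then $4\le L\le r+2$. Set

$$G=-t^L-|\zeta|^2+\sum_{j=1}^{L-2}y_jt^j.$$

A perturbed $\Phi$ has a unique maximizer $\zeta(y,t)$ in $\zeta$, and it is smooth. Let $\psi(y,t)$ be the maximum value. For the model, the equations

$$\partial_t^j\psi=0,\qquad1\le j\le L-1,$$

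have an invertible Jacobian in $(y_1,\dots,y_{L-2},t)$ at $0$. So they have a solution after perturbation, and this defines $x^0$. Taylor's formula gives

$$h\le-\tfrac12t^L-\tfrac12|\zeta-\zeta(0,t)|^2,$$

which proves (S).

Consider the curve $y=(2t^{L-1},0,\dots,0)$, $\zeta=\zeta(y,t)$. Along it $|f|\asymp|t|^{L-1}$ and

$$F=\Big(\frac{\partial_t^L\psi(0)}{L!}+2\,\partial_t\partial_{y_1}\psi(0)\Big)t^L+O(|t|^{L+1}).$$

The coefficient is close to $1$. Hence $\ell F\ge\gamma|f|^{L/(L-1)}$ along this curve, for every $\ell>0$.

**Example 3.2:** Let $s>n$ and $2s\le3n-2$. Take $m=1$ and $c=s-n+1\ge2$, so that $r=n-1\ge2c-1$. With $T=(1,-1,\dots,-1)$, set

$$G_i=T_it^3+y_it+y_{c+i}t^2\quad(i<c),\qquad G_c=T_ct^3+y_ct.$$

For the model, the equations $\partial_t\Phi=\partial_t^2\Phi=0$ have an invertible Jacobian in $(y_1,\dots,y_{2c-1},t)$ at $0$. At a perturbed solution, $h(t)=t^3\tilde T(t)$ with $\tilde T(t)$ uniformly close to $T$. Since $T$ has components of both signs, (S) holds.

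Let $\ell\ne0$. If $\ell\cdot\tilde T(0)\ne0$, then $\ell\cdot F\ge\gamma|f|$ along one half of the line $y=0$.

Otherwise $\ell\cdot h=O(t^4)$. The matrix $M=\partial_t\partial_yF(0)$ has rank $c$. Along $y=t^3\bar y$ we have $|f|\asymp|t|^3$ and

$$\ell\cdot F=\ell\cdot h(t)+t^4\,\ell\cdot M\bar y+O(|t|^5).$$

Choosing $\bar y$ with $\ell\cdot M\bar y$ large gives $\ell\cdot F\ge\gamma|f|^{4/3}$.

**Example 3.3:** Let $(n,s)\in\mathcal W$ and take $c,m$ as in (3.8). For $1\le i\le c$ set

$$Q_i(z)=\tfrac23(z_1^2+z_2^2)-\Big(z_1\cos\frac{i\pi}3+z_2\sin\frac{i\pi}3\Big)^2-\sum_{j\ge3}z_j^2.$$

Every direction in the plane is within $30^\circ$ of one of the three lines involved. Hence $\min_iQ_i(z)\le-|z|^2/12$. In particular, the linear map $z\mapsto DQ(z)\in\mathbb R^{c\times m}$ is injective.

Since $r=n-m\ge cm-m$, there is a linear map $Y$ from $\mathbb R^r$ onto a complement of its image. Set

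$$G=Q(z)+Y(y)z.$$

Then $\partial_zG$ is a linear surjection, so the equation $\partial_z\Phi=0$ has a solution after perturbation. There $|h(z)-Q(z)|\le\varepsilon|z|^2$ with $\varepsilon$ as small as we wish, and (S) follows.

We have $Q_i(e_1)+Q_i(e_2)=1/3$ for all $i$, and these sums stay positive for the quadratic part of $h$. For every nonzero $\ell\ge0$ it follows that $\ell\cdot F\ge\gamma|f|$ along one of the lines $y=0$, $z=te_1$ or $y=0$, $z=te_2$.

These examples match Theorem 3.1 in every dimension.

**Theorem 3.2:** Let $p(n,s)<2$. There is a nonempty open set of problems, each having an interior properly efficient point $x^0$ with $E(x^0)=\{x^0\}$ such that

(3.10) $\qquad\displaystyle\limsup_{x\to x^0}\frac{\lambda\cdot f(x)}{|f(x)|^{p(n,s)}}>0\quad$ for every nonzero $\lambda\ge0$.

At this point there is no regular local separation function of class $C^{1,p-1}$ with $p(n,s)<p\le2$. If $(n,s)\in\mathcal W$, there is no regular local separation function at all.

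**Proof:** Apply Lemma 3.6 to Example 3.3 on $\mathcal W$, and to Example 3.1 or 3.2 outside it.

If $\lambda$ is not a multiplier, then $\lambda\cdot f\ge\gamma|f|$ along a ray from $x^0$. Otherwise $\lambda=\pi^T\ell$ with $\ell\ge0$, $\ell\ne0$, and the examples give (3.10).

Finally, a regular local separation function $w$ gives $\nabla w(0)\cdot f\le o(|f|)$. If it is of class $C^{1,p-1}$, it gives $\nabla w(0)\cdot f\le C|f|^p$. In the stated cases this contradicts (3.10). ♦

**Remark 3.1:** The first pair in $\mathcal W$ is $(6,7)$, where the local model consists of seven objectives of degree at most two in six variables. In Example 3.3, every nonzero direction in $\ker Df(x^0)$ has a nonnegative multiplier whose Hessian is negative in that direction. So the single multiplier in (2.4) cannot be replaced by multipliers depending on the direction, even for generic problems.

## 4. Global separation

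As noted in [4], global separation must deal with all points of $E(x^0)$ at once. This leads to a second threshold.

**Theorem 4.1:**

i) If $s=1$ or $s\ge2n+1$, then for a generic problem every interior properly efficient point has a global separation function $w^2_{\lambda\mu}$ with $\lambda>0$.

ii) If $2\le s\le2n$, there is a nonempty open set of problems, each having an interior properly efficient point with no regular global separation function.

**Proof:** i) For $s=1$ take $\mu=0$. For $s\ge2n+1$, Whitney's theorem [8] says that a generic $\varphi$ is an injective immersion on a closed ball containing $X$. Thus $E(x^0)=\{x^0\}$. Since $p(n,s)=2$, Theorems 3.1 and 2.1 apply.

ii) Let $r=\min(n,s-1)$. Then $1\le c\le r$, and $c=1$ whenever $m>0$. Take two models (3.9) with $G=-|z|^2$, or $G=0$ if $m=0$. Choose their matrices $A_0^\pm$ so that $A_0^+-A_0^-$ has rank $c$. Place the models in disjoint cubes of $X$ and glue them to $-(1,\dots,1)$ as in Lemma 3.6.

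For a nearby problem, let $\psi^\pm(y)$ be the maximum of $\Phi^\pm(y,z)$ in $z$, or $\Phi^\pm(y)$ itself if $m=0$. The map $\psi^+-\psi^-$ is $C^1$-close to a linear surjection, so it has a zero near $0$.

This zero gives two points $x^\pm$ with the same objective vector. The inequality in (S) holds at each of them by strict concavity in $z$. The proof of Lemma 3.6 then shows that they are properly efficient.

The gradient $(\lambda',\lambda'')$ at $0$ of a regular global separation function would be a multiplier at both points. Thus

$$\lambda'=-(A^+)^T\lambda''=-(A^-)^T\lambda''.$$

Since $A^+-A^-$ still has rank $c$, the gradient vanishes, a contradiction. ♦

When $E(x^0)$ is a single point, only the local obstruction remains. Theorems 2.1, 3.1 and 3.2 combine into the following scalarization result.

**Theorem 4.2:** Let $1<p\le2$. Consider the property that every interior properly efficient point $x^0$ with $E(x^0)=\{x^0\}$ is an optimal solution of

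$$\max\ \sum_{i=1}^s\lambda_if_i(x)\exp\big(-\mu\,\mathrm{sgn}(f_i(x))\,|f_i(x)|^{p-1}\big),\qquad x\in X,$$

for some $\lambda>0$ and $\mu\ge0$. This property is generic if $p\le p(n,s)$. If $p>p(n,s)$, it fails on a nonempty open set of problems, even when all nonzero $\lambda\ge0$ are allowed and only local optimality is required.

Since $p(n,s)=2$ exactly when $s\le2$ or $2s\ge3n-1$, we also obtain the generic range of the original method.

**Corollary 4.1:** If $s\le2$ or $2s\ge3n-1$, the hypothesis of [4, Theorem 3.2] holds, with a positive multiplier, at every interior properly efficient point of a generic problem. For every other pair $(n,s)$, local exponential separation itself fails at some such point for each problem in a nonempty open set.
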